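# The minimal tuning-free penalty for sparse Poisson regression with weighted score function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₁ penalized weighted score estimator of Jia, Xie and Xu is designed to work with a penalty level that does not depend on the Poisson intensities. We determine the smallest such level. For standardized designs with entries bounded by $R$, it is asymptotically $\sqrt{2K(R)\log p/n}$, where $K(1)=1$, $K(R)>1$ for $R>1$, and $K(R)=(R^2-R^{-2})/(4\log R)$ for $R\ge4$. Above this level the estimator is ℓ₁ consistent under the usual sparsity and restricted eigenvalue conditions. Below it, and in particular at the Gaussian level when $R>1$, the estimator can be inconsistent under the same conditions. We also give a finite-sample penalty and find the worst-case quantiles of the score.

**Keywords and phrases:** Poisson regression, ℓ₁ consistency, tuning-free, minimal penalty, maximal inequality, Kearns–Saul inequality.

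## 1. Introduction

The theory of the lasso [16, 6] asks the penalty level to dominate the score at the true parameter. In linear regression this level is proportional to the noise standard deviation, and the square root lasso [3] removes that dependence. The constant in the level matters: Bellec [2] proved that the risk of the lasso has a sharp transition at a minimal penalty.

Jia, Xie and Xu [11] carried the idea of the square root lasso over to counts. Let $y_1,\dots,y_n$ be independent Poisson variables with means $\mu_i=e^{x_i^T\beta^*}$, where $\beta^*\in\mathbb R^p$. Their estimator is

$$
\hat\beta_\lambda\in\arg\min_{\beta}\{f(\beta)+\lambda\|\beta\|_1\},\qquad f(\beta)=\frac2n\sum_{i=1}^n\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big).
$$

The covariance of $\nabla f(\beta^*)$ is free of $\beta^*$. This led them to the Gaussian level

$$
\lambda=c\,n^{-1/2}\Phi^{-1}\Big(1-\frac{\alpha}{2p}\Big)\sim c\sqrt{\frac{2\log p}{n}},\tag{1.1}
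$$

with $c=1.1$ in their experiments. Xie [17] studied two Gaussian approximations of the penalty level. Sardy, van Cutsem and van de Geer [15] proved asymptotic pivotality of weighted score losses in exponential families, under a null model whose intercept does not depend on $n$.

A tuning-free level has to serve all intensities at once, including those that are nearly zero. We therefore ask for the smallest penalty level that works for every $\beta^*$. For standardized designs with entries bounded by $R$, the answer is

$$
\sqrt{\frac{2K(R)\log p}{n}},\qquad\text{where}\quad K(R)=\frac{R^2-R^{-2}}{4\log R}\quad\text{for }R\ge4.
$$

For every $R$, the constant $K(R)$ is the value of an explicit finite-dimensional problem, and it equals one only when $R=1$. This level is a threshold for the estimator itself. Above it, the ℓ₁ error is $O_P(s\sqrt{\log p/n})$ for $s$-sparse $\beta^*$. Below it, there are well-conditioned models with bounded $s$ in which the error stays away from zero. Thus no constant $c$ makes (1.1) valid for all bounded designs.

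The closest earlier results are maximal inequalities under second moments. Nemirovski's inequality [9] bounds the expected sup-norm of the score by a multiple of $R\sqrt{\log p/n}$. Basu and Kuchibhotla [1] and Chang [8] improve the factor $R$ to $R/\sqrt{\log R}$ for large $R$. Chang also shows that this order is optimal for general random vectors. His example combines rare rows with skewed entries, as ours does. These bounds match only up to universal constants, so they do not decide whether (1.1) is valid. In the Poisson model we obtain the exact constant, which for large $R$ is about one eighth of the upper bound in [8, Theorem 2.2].

Our upper bound uses the mutual information between the noise and the maximizing column. This device comes from Russo and Zou [14], and its one-observation form from Bu, Zou and Veeravalli [7]; see also Neyman [13]. Here the exponential moments are taken over the entries of the selected column instead of over the noise.

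Section 2 defines and evaluates $K(R)$. Section 3 states the main results, Section 4 treats independent binary covariates, and Section 5 concludes. All proofs are in Appendix A.

### Notations and definitions

We write $[n]=\{1,\dots,n\}$, $X=(x_{ij})\in\mathbb R^{n\times p}$, $T=\mathrm{supp}(\beta^*)$ and $s=|T|$. The bound $R\ge1$ is fixed, and $\Phi$ is the standard normal distribution function. Statements about $\hat\beta_\lambda$ apply to every minimizer. Limits are taken along even $n$, since a centered column of signs must have even length.

**Definition 1.1** (One-sided variance proxy). For a law $\pi$ on $[-R,R]$ with mean $m$, put

$$
\Lambda_\pi(t)=\log\int e^{t(x-m)}\,d\pi(x),\qquad \tau(\pi)=\sup_{t>0}\frac{2\Lambda_\pi(t)}{t^2}.
$$

Letting $t\to0$ and using Hoeffding's lemma gives $\mathrm{Var}(\pi)\le\tau(\pi)\le R^2$.

## 2. The weighted score at low intensities

### 2.1. The Gaussian approximation revisited

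Put

$$
\epsilon_i=\frac{y_i-\mu_i}{\sqrt{\mu_i}},\qquad H=\|\nabla f(\beta^*)\|_\infty=\frac1n\max_{j\in[p]}\Big|\sum_{i=1}^nx_{ij}\epsilon_i\Big|.
$$

The $\epsilon_i$ are independent with mean zero and variance one, but their laws depend on $\mu_i$. Suppose that a positive fraction of the rows have intensities of order $\log p/n$. These rows carry a positive fraction of the variance of the score, although they produce only $O(\log p)$ counts. Among $p$ columns, some can be unusually large on exactly the rows where those counts occur. Their scores are governed by large deviations of the design entries, so the variance of the entries is replaced by $\tau$. Different groups of rows may have different laws, which leads to the following definition.

### 2.2. The constant $K(R)$

Consider a finite family $(w_k,\pi_k)_{k=0}^M$ of probability weights and laws on $[-R,R]$. We call it a *standard mixture* if $\sum_kw_k\pi_k$ has mean zero and second moment one. For $\theta\in[0,1]$ define

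$$
K(R,\theta)=\sup\Big\{\sum_{k=1}^Mw_k\tau(\pi_k):\ \text{standard mixtures with }w_0=1-\theta\Big\},
$$

and put $K(R)=K(R,1)$. Using the uniform law on $\{-1,1\}$ for the lower bound, we have $\theta\le K(R,\theta)\le\min\{\theta R^2,K(R)\}$.

Let $h(z)=(1-z^2)/(2\log(1/z))$ for $0<z<1$, and $h(z)=z$ for $z\ge1$.

**Proposition 2.1.** *(i) We have*

$$
K(R)=\sup\sum_{k=1}^3w_k(R-m_k)^2\,h\Big(\frac{v_k}{(R-m_k)^2}\Big).
$$

*The supremum is over probability weights $w_k$ and numbers $m_k,v_k$ with $0\le v_k\le R^2-m_k^2$, $\sum_kw_km_k=0$ and $\sum_kw_k(m_k^2+v_k)=1$. Terms with $v_k=0$ are zero.*

*(ii) We have $K(1)=1$, and for $R>1$,*

$$
1<\frac{R^2-R^{-2}}{4\log R}\le K(R)\le1.015+0.117R^2.
$$

*The middle inequality is an equality for $R\ge4$.*

The resulting multipliers of $\sqrt{2\log p/n}$ are as follows.

| $R$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\sqrt{K(R)}$ | 1 | 1.16–1.22 | 1.42–1.44 | 1.70 | 1.97 | 3.29 |

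## 3. Upper and lower bounds on $\|\hat\beta_\lambda-\beta^*\|_1$

For $\delta\in\mathbb R^p$ and $L\ge1$, define

$$
Q(\delta)=\frac1n\sum_{i=1}^n\sqrt{\mu_i}\,(x_i^T\delta)^2,\qquad
\kappa^2(L)=\inf\Big\{\frac{Q(\delta)}{\|\delta_T\|_2^2}:\ \delta\ne0,\ \|\delta_{T^c}\|_1\le L\|\delta_T\|_1\Big\}.
$$

We use three conditions. The last two concern sequences of models.

**Condition (I).** *For all $i,j$ we have $|x_{ij}|\le R$, and every column satisfies $\sum_ix_{ij}=0$ and $\sum_ix_{ij}^2=n$.*

**Condition (II).** *We have $1\le s=o(\sqrt{n/\log p})$, and $\liminf\kappa(L)>0$ for every fixed $L$.*

**Condition (III).** *We have $n,p\to\infty$ and $\log p=o(n)$.*

**Remark 3.1.** Condition (I) is the design class of [11]. The form $Q$ is the expected Hessian, and $\delta^T\nabla^2f(\beta^*)\delta\ge Q(\delta)/2$ for every outcome. Hence Condition (II) implies the restricted eigenvalue condition of [11].

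We begin with a version of the deterministic bound in [11, Theorem 3.2].

**Lemma 3.2.** *Assume Condition (I) and $s\ge1$. Let $c>1$ and $L=(c+1)/(c-1)$. If $\lambda>0$, $\lambda\ge cH$ and $16(1+L)R\lambda s<\kappa^2(L)$, then*

$$
\|\hat\beta_\lambda-\beta^*\|_1\le\frac{16(1+L)}{\kappa^2(L)}\,\lambda s.
$$

The next result gives a penalty level that needs no assumption on the intensities or the dimension.

**Theorem 3.3** (Finite-sample choice). *Assume Condition (I). For $K\ge K(R)$ and $\alpha\in(0,1)$, put*

$$
\lambda_\alpha=\sqrt{\frac{2K\log(2p)}n}+\frac{R^3\log(2p)}{Kn}+\frac R{\sqrt{n\alpha}}.
$$

*Then $\mathbb P(H>\lambda_\alpha)\le\alpha$ for every $\beta^*\in\mathbb R^p$.*

Let $\lambda^\star(\alpha)$ be the smallest $t$ such that $\mathbb P(H>t)\le\alpha$ for all $\beta^*$ and all designs satisfying Condition (I).

**Theorem 3.4** (Worst-case quantile). *Under Condition (III), uniformly in $\alpha\in(0,1/2]$,*

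$$
\lambda^\star(\alpha)=(1+o(1))\sup_{0\le\theta\le1}\left\{\sqrt{\frac{2K(R,\theta)\log p}{n}}+R\sqrt{\frac{1-\theta}{n\alpha}}\right\}.
$$

In particular, $\lambda^\star(\alpha)\sim\sqrt{2K(R)\log p/n}$ when $\alpha\log p\to\infty$, and $\lambda^\star(\alpha)\sim R/\sqrt{n\alpha}$ when $\alpha\log p\to0$. Both leading constants in Theorem 3.3 are therefore optimal when $K=K(R)$. For $R=1$ the formula becomes

$$
\lambda^\star(\alpha)\sim\sqrt{\frac{2\log p+1/\alpha}{n}}.
$$

Dominating the score is only a sufficient condition for consistency. Our main theorem shows that the same constant is also necessary.

**Theorem 3.5** (Minimal penalty). *Assume Condition (III), and fix $a>0$.*

*(i) If $a^2>K(R)$ and $\lambda=a\sqrt{2\log p/n}$, then every sequence of models satisfying Conditions (I) and (II) has*

$$
\|\hat\beta_\lambda-\beta^*\|_1=O_P\big(s\sqrt{\log p/n}\big)=o_P(1).
$$

*(ii) If $a^2<K(R)$, there are constants $D,\rho>0$, depending only on $R$ and $a$, with the following property. Whenever $p\ge n^D$, there is a sequence of models satisfying Conditions (I) and (II), with $s=O(1)$, such that*

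$$
\mathbb P\Big(\|\hat\beta_\lambda-\beta^*\|_1\ge\rho\ \text{ for all }0<\lambda\le a\sqrt{2\log p/n}\Big)\to1.\tag{3.1}
$$

**Remark 3.6.** For fixed $\alpha$, part (ii) applies to (1.1) whenever $c^2<K(R)$. With $c=1.1$, this includes every $R\ge1.75$. Polynomial growth of $p$ is allowed in [11], so the asymptotic conclusions of its Lemmas 3.5(ii) and 3.6(i) and Theorem 3.7(ii) are not uniform in $\beta^*$. The dependence on the intensities enters through the constants in (A.11) of that paper.

**Remark 3.7.** Small intensities are essential to part (ii), and $\|\beta^*\|_1$ is of order $\log n$ in our construction. Indeed, with $\mu_{\min}=\min_i\mu_i$,

$$
\log\mathbb E\exp\Big(t\sum_ix_{ij}\epsilon_i\Big)\le\frac{nt^2}2\,e^{|t|R/\sqrt{\mu_{\min}}}.
$$

If $n\mu_{\min}/\log p\to\infty$, a union bound gives $H\le(1+o_P(1))\sqrt{2\log p/n}$, and the Gaussian constant suffices.

## 4. An example with binary covariates

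The inconsistency also occurs for a random design with one active variable. Let $\pi^\circ$ put mass $q=1/(1+R^2)$ at $R$ and mass $1-q$ at $-1/R$. This is the law of a Bernoulli($q$) variable standardized to mean zero and variance one.

**Proposition 4.1.** *Let $q<1/2$, let the $x_{ij}$ be independent with law $\pi^\circ$, and let $a>0$ satisfy*

$$
a^2<\frac{1-2q}{2q\log((1-q)/q)}.
$$

*There are $b,D,\rho>0$ such that, under Condition (III) and for $p\ge n^D$, conclusion (3.1) holds for*

$$
\beta^*=\Big(R\log\frac{n}{b\log p},\,0,\dots,0\Big)^T.
$$

For $q\le1/6$, the bound on $a^2$ exceeds $1.24$. Hence the level (1.1) with $c=1.1$ can fail for independent binary covariates of prevalence at most one sixth.

## 5. Conclusion

The weighted score method admits a penalty of order $\sqrt{\log p/n}$ that works for all intensities. The smallest multiplier of $\sqrt{2\log p/n}$ is $\sqrt{K(R)}$, which exceeds the Gaussian value for every $R>1$. We have not settled consistency at $a^2=K(R)$ or optimized the exponent $D$. For $1<R<4$ we have a finite-dimensional formula for $K(R)$ but no closed form.

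## Appendix A: Proofs

Throughout, $\ell=\log p$.

### A.1. The constant

*Proof of Proposition 2.1.* We use two known inequalities. Their combination, and the function $h$, appear in [4, Chapter 2].

First, among laws on $(-\infty,R]$ with mean $m$ and variance $v>0$, the value $\Lambda_\pi(t)$ is largest, for each $t>0$, at the two-point law with an atom at $R$ [10, Lemma 2]. Its other atom is $m-v/(R-m)$. This lies in $[-R,R]$ when $v\le R^2-m^2$, which holds for every law on $[-R,R]$.

Second, the Kearns–Saul inequality [12], proved in [5], states that a Bernoulli($q$) law with $q<1/2$ satisfies

$$
\Lambda(t)\le\frac{(1-2q)t^2}{4\log((1-q)/q)}.
$$

Equality holds at $t=2\log((1-q)/q)$. For $q\ge1/2$ and $t\ge0$ we have $\Lambda''(t)\le q(1-q)$, so $\tau$ is then the variance.

Put $z=v/(R-m)^2$. The extremal two-point law has mass $z/(1+z)$ at $R$, and its atoms are $(R-m)(1+z)$ apart. Rescaling gives

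$$
\tau(\pi)\le(R-m)^2h\big(v/(R-m)^2\big),\tag{A.1}
$$

with equality for that law. For fixed laws, optimizing the weights is a linear program with three equality constraints, so three positive weights suffice. This proves (i).

The identity $K(1)=1$ follows from $\theta\le K(R,\theta)\le\theta R^2$. For $R>1$, the single law $\pi^\circ$ gives

$$
K(R)\ge\tau(\pi^\circ)=R^2h(R^{-2})=\frac{R^2-R^{-2}}{4\log R}=\frac{\sinh(2\log R)}{2\log R}>1.
$$

For the upper bounds, write $h(z)=\int_0^1z^{2u}\,du$ on $(0,1]$. Then $h'(1)=1$, so $h$ is continuously differentiable on $(0,\infty)$. On $(0,1)$,

$$
(zh''(z))'=\int_0^12u(2u-1)^2z^{2u-2}\,du>0.
$$

Hence there is $z_1\in[0,1]$ such that $h$ is concave on $(0,z_1)$ and convex on $(z_1,\infty)$. On the latter interval $h'\le1$.

Direct evaluation gives $h'(1/16)=1.0140\ldots>1$. Thus every $z_0\le1/16$ lies in the concave part and has $h'(z_0)>1$. The tangent $A_0+A_1z$ at such a point lies above $h$ on $(0,z_1]$ by concavity. It stays above $h$ afterwards because $A_1>1\ge h'$ there. Also $0\le A_0\le h(z_0)\le1<A_1$.

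Take a standard mixture with means $m_k$, and put $S=\sum_kw_km_k^2$. By (A.1),

$$
\sum_kw_k\tau(\pi_k)\le A_0(R^2+S)+A_1(1-S)\le A_0R^2+A_1.
$$

For $R\ge4$, the choice $z_0=R^{-2}$ makes the right side equal to $R^2h(R^{-2})$. For any $R$, the choice $z_0=1/16$ gives $A_0=0.1162\ldots$ and $A_1=1.0140\ldots$. □

### A.2. Upper bounds

*Proof of Lemma 3.2.* Let $\delta=t(\hat\beta_\lambda-\beta^*)$, where $t\in(0,1]$ is as large as possible subject to $\|\delta\|_1\le1/R$. By convexity, the penalized objective at $\beta^*+\delta$ is at most its value at $\beta^*$. Since $|x_i^T\delta|\le1$, Taylor's formula gives

$$
f(\beta^*+\delta)-f(\beta^*)-\delta^T\nabla f(\beta^*)\ge\tfrac14e^{-1/2}Q(\delta)\ge\tfrac18Q(\delta).
$$

Consequently,

$$
\tfrac18Q(\delta)\le\lambda(1+c^{-1})\|\delta_T\|_1-\lambda(1-c^{-1})\|\delta_{T^c}\|_1.
$$

It follows that $\|\delta_{T^c}\|_1\le L\|\delta_T\|_1$, and then that $\kappa^2(L)\|\delta_T\|_1^2/(8s)\le2\lambda\|\delta_T\|_1$. So $\|\delta\|_1\le16(1+L)\lambda s/\kappa^2(L)<1/R$, which forces $t=1$. □

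For $U\subset[n]$, put $Z_U=\max_j|\sum_{i\in U}x_{ij}\epsilon_i|$.

**Lemma A.1.** *Assume Condition (I).*

*(a) If $K>0$ and $K\ge K(R,|U|/n)$, then $\mathbb EZ_U\le\sqrt{2Kn\log(2p)}+R^3\log(2p)/K$.*

*(b) We have $\mathrm{Var}(Z_U)\le R^2|U|$.*

*(c) If $\mu_i\ge1/n$ on $U$, then $\mathbb E(Z_U-\mathbb EZ_U)^4\le CR^4n^2$ for an absolute constant $C$.*

*Proof.* (a) List the $p$ columns and their negatives. Let $J\in[2p]$ index the first one that attains $Z_U$. For every $i\in[n]$, let $\xi_i$ be its $i$th entry, with law $\pi_i$ and mean $m_i$. Every signed column is standardized, so $n^{-1}\sum_i\pi_i$ has mean zero and second moment one. Merging the rows outside $U$ into component $0$ gives

$$
\sum_{i\in U}\tau(\pi_i)\le nK.\tag{A.2}
$$

Fix $\eta>0$. We use the entropy inequality $\int g\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^g\,dP$. Take $P$ to be the law of $J$ and $P'$ its conditional law given $\epsilon_i$. Then

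$$
\eta\epsilon_i\,\mathbb E(\xi_i-m_i\mid\epsilon_i)\le\mathrm{KL}(P'\|P)+\Lambda_{\pi_i}(\eta\epsilon_i).
$$

The expected divergence is the mutual information $\mathsf I(J;\epsilon_i)$. The $\epsilon_i$ are independent, so the chain rule gives

$$
\sum_{i\in U}\mathsf I(J;\epsilon_i)\le\mathsf I\big(J;(\epsilon_i)_{i\in U}\big)\le\log(2p).
$$

Since $\mathbb E\epsilon_i=0$, we obtain

$$
\eta\,\mathbb EZ_U\le\log(2p)+\sum_{i\in U}\mathbb E\Lambda_{\pi_i}(\eta\epsilon_i).\tag{A.3}
$$

The derivative $\Lambda_\pi'''$ is the third central moment of a law on $[-R,R]$, so $|\Lambda_\pi'''|\le2R^3$. Use the definition of $\tau$ for $t\ge0$ and Taylor's formula for $t<0$. With $t_-=\max(-t,0)$, this gives

$$
\Lambda_\pi(t)\le\tau(\pi)t^2/2+R^3t_-^3/3.
$$

For every intensity and every $t\ge0$, we have $\mathbb Ee^{-t\epsilon_i}\le e^{t^2/2}$. Also $x^3\le(\sqrt3/e)^3e^{\sqrt3x}$ for $x\ge0$. Hence $\mathbb E(\epsilon_i)_-^3\le(3/e)^{3/2}<3/2$. Now (A.2) and (A.3) yield

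$$
\mathbb EZ_U\le\frac{\log(2p)}\eta+\frac{nK\eta}2+\frac{nR^3\eta^2}2.
$$

Take $\eta^2=2\log(2p)/(nK)$.

(b), (c) The variable $Z_U$ is $R$-Lipschitz in each $\epsilon_i$. Its Doob martingale differences therefore satisfy $\mathbb E\Delta_i^2\le R^2$ and $|\Delta_i|\le R(|\epsilon_i|+1)$. The first bound gives (b). The second, together with Burkholder's inequality, bounds the fourth moment by a constant times

$$
R^4\,\mathbb E\Big(\sum_{i\in U}(1+\epsilon_i^2)\Big)^2\le R^4\Big(4n^2+\sum_{i\in U}(2+\mu_i^{-1})\Big)\le7R^4n^2.\qquad\square
$$

*Proof of Theorem 3.3.* Apply Lemma A.1(a) and (b) with $U=[n]$, and then Chebyshev's inequality. □

### A.3. Three lemmas for the lower bounds

Condition (III) is assumed in this subsection. The first lemma produces many columns with large scores.

**Lemma A.2.** *Let $\pi_1,\dots,\pi_M$ be laws on $[-R,R]$, let $w_k>0$, and let $0<V<\sum_kw_k\tau(\pi_k)$. There are $\gamma,b_1,\dots,b_M>0$ with the following property.*

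*Let $G_1,\dots,G_M$ be disjoint sets of rows with union $G$, with $|G_k|\sim w_kn$ and $\mu_i=b_k\ell/n$ on $G_k$. Let $\mathcal P\subset[p]$ have at least $p/2$ elements. Suppose the entries $x_{ij}$, for $i\in G$ and $j\in\mathcal P$, are independent of each other and of the counts, with law $\pi_k$ on $G_k$. Then*

$$
\mathcal J=\Big\{j\in\mathcal P:\ \sum_{i\in G}x_{ij}\epsilon_i\ge\sqrt{2Vn\ell}\Big\}
$$

*satisfies $\mathbb P(|\mathcal J|\ge p^\gamma)\to1$.*

*Proof.* If $\pi_k$ is a point mass, take $b_k=1$. That group contributes the same $O_P(\sqrt n)$ term to every column and can be ignored. So assume every $\pi_k$ is nondegenerate, with mean $m_k$.

For $t_k>0$, put

$$
z_k=\Lambda_{\pi_k}'(t_k),\qquad I_k=t_kz_k-\Lambda_{\pi_k}(t_k)>0,\qquad\tau_k=\frac{z_k^2}{2I_k}.
$$

Then $t_k^2z_k^2=(I_k+\Lambda_{\pi_k}(t_k))^2\ge4I_k\Lambda_{\pi_k}(t_k)$, so $\tau_k\ge2\Lambda_{\pi_k}(t_k)/t_k^2$. We can therefore choose the $t_k$ and $\gamma>0$ so that $W=\sum_kw_k\tau_k$ satisfies $(1-2\gamma)W>V$. Set

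$$
b_k=\frac{(1-2\gamma)\tau_k}{WI_k},\qquad\nu_k=\frac{b_k\ell}n.
$$

These choices give

$$
\sum_kw_kb_kI_k=1-2\gamma,\qquad\sum_kw_kz_k\sqrt{b_k}=\sqrt{2(1-2\gamma)W}>\sqrt{2V}.\tag{A.4}
$$

Let $E_k=\{i\in G_k:y_i\ge1\}$, so that $|E_k|=(w_kb_k+o_P(1))\ell$. Call a column $j\in\mathcal P$ *good* if $\sum_{i\in E_k}(x_{ij}-m_k)\ge z_k|E_k|$ for every $k$. By Cramér's theorem, the average of $N$ centered draws from $\pi_k$ is at least $z_k$ with probability $e^{-N(I_k+o(1))}$. Given the counts, the columns are thus good independently, each with probability $p^{-1+2\gamma+o_P(1)}$. With probability tending to one, at least $p^\gamma$ columns are good.

Writing $\tilde x_{ij}=x_{ij}-m_k$ on $G_k$, we have

$$
\sum_{i\in G_k}x_{ij}\epsilon_i=\frac1{\sqrt{\nu_k}}\sum_{i\in E_k}\tilde x_{ij}+\frac1{\sqrt{\nu_k}}\sum_{i\in G_k}(y_i-1)_+\tilde x_{ij}-\sqrt{\nu_k}\sum_{i\in G_k}\tilde x_{ij}+m_k\sum_{i\in G_k}\epsilon_i.
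$$

Uniformly in $j$, the second term is $O_P(\ell^{3/2}/\sqrt n)$, because $\mathbb E(y_i-1)_+\le\nu_k^2/2$. The third is uniformly $O_P(\ell)$, by Hoeffding's inequality and a union bound. The fourth is $O_P(\sqrt n)$. All three are $o_P(\sqrt{n\ell})$. For a good column, the first term is at least $(w_kz_k\sqrt{b_k}+o_P(1))\sqrt{n\ell}$. By (A.4), all good columns lie in $\mathcal J$ with probability tending to one. □

The second lemma shows that no small change in $\beta$ can reduce all these scores at once.

**Lemma A.3.** *In the setting of Lemma A.2, suppose that all entries of $X$ lie in $[-R,R]$ and that all intensities are deterministic. Suppose the rows outside $G$ split into sets $F$ and $B$, with $\mu_i\le n^{-2}$ on $F$ and $\mu_i\le n^C$ on $B$. Suppose the entries $x_{ij}$, for $i\in B$ and $j\in\mathcal P$, are centered and independent, and jointly independent of the counts and of the entries on $G$.*

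*If $0<a<\sqrt V$ and $p\ge n^{(C+2)/\gamma}$, then (3.1) holds for some $\rho>0$ depending only on $R$, $a$, $V$ and the $w_k,b_k$.*

*Proof.* Work on the event $|\mathcal J|\ge p^\gamma$, and put

$$
\bar x_i=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}x_{ij},\qquad\psi_i=\frac{y_i}{\sqrt{\mu_i}}+\sqrt{\mu_i}=\epsilon_i+2\sqrt{\mu_i}.
$$

With $C_0=3\sum_kw_k\sqrt{b_k}$, we have $\sum_{i\in G}\psi_i\le C_0\sqrt{n\ell}$ with probability tending to one. Also $\mathbb E\sum_{i\in F}\psi_i\le2$.

For $i\in B$, the conditional mean of $|\bar x_i|$ given the counts and $\mathcal J$ is at most $Rp^{-\gamma/2}$. On our event, $\sum_{i\in B}|\bar x_i|\psi_i$ therefore has expectation at most $2Rp^{-\gamma/2}n^{1+C/2}\le2R$. Hence

$$
\sum_{i\notin G}|\bar x_i|\psi_i=O_P(1).
$$

Choose $\rho\in(0,1/R]$ with $R^2\rho C_0<\sqrt{2V}-\sqrt2\,a$. Suppose that $\|\hat\beta_\lambda-\beta^*\|_1\le\rho$ for some $\lambda$, and let

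$$
r_i=y_ie^{-x_i^T\hat\beta_\lambda/2}-e^{x_i^T\hat\beta_\lambda/2}.
$$

Since $|x_i^T(\hat\beta_\lambda-\beta^*)|\le R\rho\le1$, we have $|r_i-\epsilon_i|\le R\rho\psi_i$ and $|r_i|\le2\psi_i$. The Karush–Kuhn–Tucker conditions give $\sum_ix_{ij}r_i\le n\lambda$ for every $j$. Averaging over $\mathcal J$,

$$
\begin{aligned}
n\lambda&\ge\sum_{i\in G}\bar x_i\epsilon_i-R^2\rho\sum_{i\in G}\psi_i-2\sum_{i\notin G}|\bar x_i|\psi_i\\
&\ge\big(\sqrt{2V}-R^2\rho C_0\big)\sqrt{n\ell}-O_P(1).
\end{aligned}
$$

The last expression does not depend on $\lambda$ or on the minimizer. It exceeds $a\sqrt{2n\ell}$ with probability tending to one. □

The third lemma realizes this construction with exactly standardized columns, no intercept and a sparse $\beta^*$.

**Lemma A.4.** *Fix a standard mixture $(w_k,\pi_k)_{k=0}^M$ and $\zeta\in(0,1)$. Put $d=2(M+2)\lceil4/\zeta\rceil$, and let $\nu_k=\nu_k(n)>0$ be arbitrary. For large $n$ there are a partition $[n]=G_0\cup\dots\cup G_M\cup F\cup B$, a vector $\beta^*$, and a random matrix $X$ with entries in $[-R,R]$, such that:*

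*(a) The first $d$ columns are deterministic, and $\emptyset\ne T\subset[d]$.*

*(b) We have $|G_k|/n\to(1-\zeta)w_k$, with $G_k=\emptyset$ if $w_k=0$. The intensity is $\nu_k$ on $G_k$ and $n^{-2}$ on $F$. If every $\nu_k$ lies in $[n^{-2},1]$, then every $\mu_i\le n^d$.*

*(c) The entries with $j>d$ and $i\notin F$ are independent. They have law $\pi_k$ on $G_k$ and are uniform signs on $B$.*

*(d) There are sets $\Omega_n$ of designs satisfying Condition (I), with $\mathbb P(X\in\Omega_n)\to1$, such that every sequence $X_n\in\Omega_n$ satisfies Condition (II).*

*Proof.* Choose sets $G_k,F,B_1,B_2$ of even sizes, with the $G_k$ as in (b) and the last three of size $(1+o(1))\zeta n/3$. Make $|B_2|$ a multiple of $2^d$, and put $B=B_1\cup B_2$.

*The first $d$ columns.* Cut each of $G_0,\dots,G_M,F$ into $\lceil4/\zeta\rceil$ nearly equal pieces, possibly empty. There are $d/2$ pieces, each of size at most $|B_1|$. For a piece $A$ with required intensity $\nu$, choose $A'\subset B_1$ with $|A'|=|A|$. Define two sign columns $u,u'$ outside $B_2$ as follows. Put $u=-u'=1$ on $A$ and $u=-u'=-1$ on $A'$. On the remaining rows, whose number is even, let $u=u'$ have sum zero.

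Give these two columns the coefficients $\frac12\log\nu$ and $-\frac12\log\nu$. Outside $B_2$, they contribute $(\mathbf 1_A-\mathbf 1_{A'})\log\nu$ to $X\beta^*$. On $B_2$, let the first $d$ entries of the rows run equally often through $\{-1,1\}^d$. All $d$ columns are then centered sign vectors. This proves (a) and (b), since $\mu_i\le e^{\|\beta^*\|_1}$.

*The other columns.* Draw the entries outside $F$ as in (c), and put

$$
e_j=-\frac1{|F|}\sum_{i\notin F}x_{ij},\qquad g_j=\frac1{|F|}\Big(n-\sum_{i\notin F}x_{ij}^2\Big).
$$

The mixture is standard and $\ell=o(n)$, so Hoeffding's inequality gives $\max_{j>d}(|e_j|+|g_j-1|)=o_P(1)$.

If $R>1$, fill column $j$ on $F$ with the two values $e_j\pm\sqrt{g_j-e_j^2}$, each used $|F|/2$ times. If $R=1$, all entries already drawn are signs and $|F|e_j$ is an even integer. In that case fill $F$ with signs having this sum. With probability tending to one, this is possible within $[-R,R]$ for every column, and Condition (I) holds. Otherwise fill with zeros.

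*Restricted eigenvalues.* From each pair of opposite patterns in $\{-1,1\}^d$, select one with $x_i^T\beta^*\ge0$. Let $B^+\subset B_2$ consist of the rows with selected patterns. Then $|B^+|\sim\zeta n/6$, and $\mu_i\ge1$ on $B^+$.

The matrix $|B^+|^{-1}\sum_{i\in B^+}x_ix_i^T$ has unit diagonal. Its leading $d\times d$ block is the identity, since opposite patterns have the same pairwise products. Every other off-diagonal entry is an average of independent uniform signs. By Hoeffding's inequality, with probability tending to one all of them are at most $\sqrt{6\ell/|B^+|}$ in absolute value. Let $\Omega_n$ consist of the realizations for which this bound and Condition (I) hold. On $\Omega_n$,

$$
Q(\delta)\ge\frac{|B^+|}n\Big(\|\delta\|_2^2-\sqrt{6\ell/|B^+|}\,\|\delta\|_1^2\Big).
$$

On the cone defining $\kappa(L)$ we have $\|\delta\|_1^2\le(1+L)^2d\,\|\delta_T\|_2^2$. Hence $\liminf\kappa^2(L)\ge\zeta/6$ for every $L$. □

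The intensities in Lemma A.4 are deterministic, so the counts are independent of $X$.

### A.4. Proofs of the sharp results

*Proof of Theorem 3.4.* Put

$$
\Gamma=\sup_{0\le\theta\le1}\Big\{\sqrt{2K(R,\theta)\ell}+R\sqrt{(1-\theta)/\alpha}\Big\},
$$

so that $\Gamma\ge\max\{\sqrt{2\ell},\alpha^{-1/2}\}$. It suffices to prove $\sqrt n\,\lambda^\star(\alpha)/\Gamma\to1$ for an arbitrary sequence $\alpha=\alpha_n\in(0,1/2]$. Fix $\zeta\in(0,1)$.

*Upper bound.* Let $U=\{i:\mu_i\ge1/n\}$ and $\theta=|U|/n$. Since $\mathbb E|\epsilon_i|\le2\sqrt{\mu_i}$, we have $\mathbb EZ_{U^c}\le2R\sqrt n$. By Lemma A.1(b), with probability at least $1-(1-\zeta)\alpha$,

$$
\frac{Z_{U^c}}{\sqrt n}\le2R+R\sqrt{\frac{1-\theta}{(1-\zeta)\alpha}}.
$$

Apply Lemma A.1(a) with $K=K(R,\theta)+\zeta$, together with Lemma A.1(c). With probability at least $1-\zeta\alpha$,

$$
\frac{Z_U}{\sqrt n}\le\sqrt{2(K(R,\theta)+\zeta)\log(2p)}+\frac{R^3\log(2p)}{\zeta\sqrt n}+R\Big(\frac C{\zeta\alpha}\Big)^{1/4}.
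$$

The last two terms are $o(\Gamma)$, because $\ell=o(n)$ and $\alpha^{-1/4}\le\sqrt\Gamma$. Since $nH\le Z_U+Z_{U^c}$, it follows that

$$
\sqrt n\,\lambda^\star(\alpha)\le\big((1-\zeta)^{-1/2}+\sqrt\zeta+o(1)\big)\Gamma.
$$

Now let $\zeta\to0$.

*Lower bound.* By passing to subsequences, we may assume that $\alpha$ and $\sqrt\ell/(\sqrt\ell+\alpha^{-1/2})$ both converge. A fixed standard mixture then attains $\Gamma$ asymptotically, within any prescribed relative error. Writing $W=\sum_{k\ge1}w_k\tau(\pi_k)$, it is enough to prove

$$
\sqrt n\,\lambda^\star(\alpha)\ge(1-\zeta)\Big(\sqrt{2W\ell}+R\sqrt{w_0/\alpha}\Big)-o(\Gamma).\tag{A.5}
$$

Mix an arbitrarily small amount of $\pi^\circ$ into component $0$, and add $\pi^\circ$ as a new component of arbitrarily small weight. After renormalizing the weights, the mixture is still standard. We may thus assume that all weights are positive, that $W>0$ and that $\pi_0(\{R\})>0$.

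Apply Lemma A.2 to the components $k\ge1$, with weights $(1-\zeta)w_k$ and $V=(1-\zeta)^2W$. Construct the model of Lemma A.4 with $\mathcal P=[p]\setminus[d]$ and

$$
\nu_k=\frac{b_k\ell}n\quad(k\ge1),\qquad\nu_0=\frac{\bar\alpha}{|G_0|},\qquad\bar\alpha=\frac{\alpha}{1-\zeta}.
$$

Suppose first that $\lim\alpha>0$, and let $J$ be the first element of $\mathcal J$. The counts outside $G$ are independent of $(X,J)$, so those rows contribute $O_P(\sqrt n)$ to $\sum_ix_{iJ}\epsilon_i$. Also $\alpha^{-1/2}=o(\Gamma)$. With probability tending to one, $X\in\Omega_n$ and $\sqrt nH$ is at least the right side of (A.5).

Suppose next that $\alpha\to0$. The total count on $G_0$ equals one with probability $\bar\alpha e^{-\bar\alpha}\sim\alpha/(1-\zeta)$. Condition on this event and on the row $i_0$ of that count. The design and the counts outside $G_0$ are unaffected. With conditional probability tending to one, $X\in\Omega_n$ and some $j\in\mathcal J$ has $x_{i_0j}=R$. For the first such column $J$,

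$$
\sum_{i\in G_0}x_{iJ}\epsilon_i\ge\frac R{\sqrt{\nu_0}}-R|G_0|\sqrt{\nu_0}=(1-\zeta+o(1))\,R\sqrt{\frac{nw_0}\alpha}.
$$

The rows in $G$ contribute at least $(1-\zeta)\sqrt{2Wn\ell}$, and those in $F\cup B$ contribute $O_P(\sqrt n)$.

In both cases, for large $n$, the event that $X\in\Omega_n$ and $\sqrt nH$ is at least the right side of (A.5) has probability greater than $\alpha$. Its conditional probability therefore exceeds $\alpha$ for some fixed design in $\Omega_n$. This proves (A.5). □

*Proof of Theorem 3.5.* (i) Choose $1<c<a/\sqrt{K(R)}$. Theorem 3.3 with $K=K(R)$ and $\alpha=\ell^{-1/2}$ gives $\mathbb P(\lambda\ge cH)\to1$. Condition (II) gives $\lambda s/\kappa^2(L)\to0$, so Lemma 3.2 applies.

(ii) Choose a standard mixture with $w_0=0$ and all other weights positive, together with $\zeta$ and $V$, such that

$$
a^2<V<(1-\zeta)\sum_{k\ge1}w_k\tau(\pi_k).
$$

Take $\gamma$ and the $b_k$ from Lemma A.2, with weights $(1-\zeta)w_k$. Construct the model of Lemma A.4 with $\nu_0=1$ and $\nu_k=b_k\ell/n$ for $k\ge1$. These values lie in $[n^{-2},1]$ for large $n$.

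Lemma A.3 applies with $\mathcal P=[p]\setminus[d]$ and $C=d$. It gives (3.1) for the random design, with $D=(d+2)/\gamma$. Since $\mathbb P(X\in\Omega_n)\to1$, there are fixed designs $X_n\in\Omega_n$ along which the conditional probability of the event in (3.1) tends to one. These models satisfy Conditions (I) and (II), with $s\le d$. □

*Proof of Proposition 4.1.* We have

$$
(1-q)\tau(\pi^\circ)=\frac{R^2-1}{4\log R}=\frac{1-2q}{2q\log((1-q)/q)}.
$$

Choose $V$ strictly between $a^2$ and this number. Apply Lemma A.2 with the single law $\pi^\circ$ and weight $1-q$, and put $b=b_1$.

Condition on the first column, realized as the initial segment of one infinite independent sequence. The set $G=\{i:x_{i1}=-1/R\}$ satisfies $|G|/n\to1-q$ almost surely, and $\mu_i=b\ell/n$ on $G$. On $B=[n]\setminus G$ we have $\mu_i=(n/(b\ell))^{R^2}\le n^{R^2}$ for large $n$. Apply Lemma A.3 with $F=\emptyset$, $\mathcal P=\{2,\dots,p\}$ and $C=R^2$, and integrate over the first column. □
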